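\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb,mathrsfs,cite,hyperref}

\begin{document}

\title*{Parameter-free transfer pricing with bounded regret and bounded inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{A manager coordinates production and sales divisions by announcing transfer prices for $d$ commodities. The strongly concave revenues and strongly convex costs are unknown and change over time. For i.i.d. data, Rokhlin and Ougolnitsky (2021) obtained bounds of order $T^{-1/4}$, in probability, for the average regret and the average difference between supply and demand. We construct a randomized algorithm for which both bounds are of order $T^{-1}$, almost surely, for every stationary sequence of data. Like theirs, it observes only the total excess supply and needs no constants of the problem. For one commodity, its long-run storage requirement matches, up to an additive constant, a lower bound that holds even when the law of the data is known. Without stationarity the cumulative regret stays bounded, and the inventory can be made to grow arbitrarily slowly. We prove that no rule keeps both quantities bounded on all sequences.}

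\section{Introduction}
A firm whose divisions maximize their own profits can be steered by internal prices. Production divisions are paid these \emph{transfer prices} for their output, sales divisions are charged the same prices for what they take, and suitable prices make the private decisions optimal for the firm \cite{Hirshleifer}. The difficulty is that such prices depend on revenue and cost functions which the manager does not know.

Rokhlin and Ougolnitsky \cite{RO} proposed to learn the prices from the reactions of the divisions. Two quantities measure the performance after $T$ periods. The \emph{regret} $R_T$ is the profit lost relative to the best balanced plan of each period. The \emph{inventory} $Q_T$ is the accumulated excess of supply over demand. Their main result \cite[Theorem 4]{RO} bounds $R_T/T$ and $\|Q_T\|/T$ from above by $O_{\mathsf P}(T^{-1/4})$ for i.i.d. data. It uses the SOLO FTRL algorithm \cite{OP}, which is parameter-free: it needs neither the horizon nor any constants of the problem.

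Faster rates are known in related models. The drift-plus-penalty method gives queues, or storage levels, of order $V$ with an average loss of order $1/V$ \cite{Neely,Urgaonkar}. Dual mirror descent has average regret of order $T^{-1/2}$ \cite{BLM}. Cumulative regret is logarithmic under second-order growth conditions \cite{Ma}, and constant for finitely many observed request types \cite{LZ}. The last three papers use a more demanding comparator, which pools resources over a known horizon, and do not aim at a bounded running imbalance. The comparator of \cite{JSA} is the same as ours, but there a surplus cannot cover a later shortage, and time-varying costs lead to an impossibility result.

The closest result is due to Yu and Neely \cite{YN}. For a fixed strongly convex program they prove the rate $T^{-1}$ for the dual gradient method, provided that the step size is at most $1/\kappa$, where $\kappa$ is the smoothness constant of the dual function. As we recall in Section \ref{sec:3}, their argument extends to changing functions. But it requires $\kappa$, and the usual backtracking is unavailable because each function is queried only once.

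In this paper we obtain the rate $T^{-1}$ without this knowledge. The manager occasionally perturbs the price at random, uses the reactions to estimate the profit already earned by allowing imbalances, and takes the largest step size which this profit can pay for. Estimating an integral by the reaction to one random input is an idea known from mechanism design \cite{BKS} and bilateral trade \cite{AFF}. Here it serves to tune the step size.

Section \ref{sec:2} describes one period and contains two lemmas on the dual function. Section \ref{sec:3} presents the algorithm and the main result, Theorem \ref{th:1}. On every sequence the regret is bounded from above, and the inventory is at most of the order of a prescribed, arbitrarily slowly increasing function. On stationary sequences, including i.i.d. ones, the inventory is bounded too. For one commodity its long-run range is at most $\kappa K+4B$, where $K$ is the Lipschitz constant and $B$ bounds the imbalance in one period.

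Section \ref{sec:4} gives lower bounds. The order $T^{-1}$ for the average imbalance is optimal, and SOLO FTRL does not attain it (Example \ref{ex:1}). The term $\kappa K$ cannot be reduced (Theorem \ref{th:2}), and stationarity cannot be dropped (Theorem \ref{th:3}).

\section{Static problem}\label{sec:2}
We use the model of \cite{RO}. Sales division $i=1,\dots,m$ chooses $x_i\in X_i\subset\mathbb R^d_+$ and receives the revenue $f_i(x_i)$. Production division $i=1,\dots,n$ chooses $y_i\in Y_i\subset\mathbb R^d_+$ and bears the cost $g_i(y_i)$. A plan $z=(x,y)\in Z=\prod_i X_i\times\prod_i Y_i$ has profit and excess supply
\[
F(z)=\sum_{i=1}^m f_i(x_i)-\sum_{i=1}^n g_i(y_i),\qquad \Delta z=\sum_{i=1}^n y_i-\sum_{i=1}^m x_i.
\]
Let $z^*$ maximize $F$ over the plans with $\Delta z=0$. The norm is Euclidean, $a_+=\max\{a,0\}$, and $\Pi_{[a,b]}$ is the projection onto $[a,b]$. Our assumptions are those of \cite{RO}.

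\begin{description}
\item[\textbf{Assumption 1.}] Each of $X_i$, $Y_i$ is a convex compact set containing $[0,\varepsilon]^d$ and contained in $[0,c]^d$, where $\varepsilon>0$.
\item[\textbf{Assumption 2.}] Each $f_i$ is $\sigma_i'$-strongly concave and each $g_i$ is $\sigma_i''$-strongly convex. All of them vanish at the origin and are coordinatewise non-decreasing.
\item[\textbf{Assumption 3.}] All $f_i$, $g_i$ are $K$-Lipschitz.
\end{description}

The following constants appear in the analysis but not in our algorithm:
\begin{gather*}
B=\max\{m,n\}c\sqrt d,\qquad H=(m+n)Kc\sqrt d,\qquad \rho=1+\frac{H+B+B^2}{\varepsilon},\\
\kappa=\max\left\{1,\ B,\ \sum_{i=1}^m\frac1{\sigma_i'}+\sum_{i=1}^n\frac1{\sigma_i''}\right\}.
\end{gather*}

Given prices $\lambda\in\mathbb R^d$, the divisions maximize $f_i(x_i)-\langle\lambda,x_i\rangle$ and $\langle\lambda,y_i\rangle-g_i(y_i)$. Their joint reaction $\widetilde z(\lambda)$ is the unique maximizer in the definition of the dual function
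\[
G(\lambda)=\max_{z\in Z}\{F(z)+\langle\lambda,\Delta z\rangle\}.
\]
The conjugate of a proper closed $\sigma$-strongly convex function has a $1/\sigma$-Lipschitz gradient, equal to the corresponding maximizer \cite[Theorem 5.26, Corollary 4.21]{Beck}. Hence $G$ is convex and
\[
\nabla G(\lambda)=\Delta\widetilde z(\lambda),\qquad \|\nabla G(\lambda)\|\le B,\qquad \|\nabla G(\lambda)-\nabla G(\mu)\|\le\kappa\|\lambda-\mu\|.
\]
Since $F(z^*)\le\inf G$, we have
\begin{equation}\label{eq:upper}
F(z^*)-F(\widetilde z(\lambda))\le\langle\lambda,\nabla G(\lambda)\rangle-\bigl(G(\lambda)-\inf G\bigr).
\end{equation}
If $\nabla G(\lambda^*)=0$, then $\widetilde z(\lambda^*)$ is balanced. In this case $F(z^*)\ge G(\lambda^*)$, so
\begin{equation}\label{eq:lower}
F(z^*)-F(z)\ge\langle\lambda^*,\Delta z\rangle,\qquad z\in Z.
\end{equation}

The first lemma shows that a price of the form $-\eta q$ reduces a large inventory $q$.

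\begin{lemma}\label{lem:1}
(i) $\langle\lambda,\nabla G(\lambda)\rangle\ge\varepsilon\|\lambda\|-H$ for all $\lambda$.

(ii) If $0<\eta\le1$, $\eta\|q\|\ge\rho$ and $\|u\|\le1$, then $\|q+\nabla G(-\eta q+u)\|^2\le\|q\|^2-B^2$.

(iii) If $d=1$, then $G'(\lambda)\le-\varepsilon$ for $\lambda<0$, and $G'(\lambda)\ge\varepsilon$ for $\lambda>K$.
\end{lemma}
\begin{proof}
(i) Let $\lambda\ne0$. Take the plan $z$ in which $y_1$ and $x_1$ are the positive and negative parts of $\varepsilon\lambda/\|\lambda\|$, and all other components vanish. Then
\[
G(\lambda)\ge F(z)+\varepsilon\|\lambda\|\ge\varepsilon\|\lambda\|-nKc\sqrt d.
\]
Now use $\langle\lambda,\nabla G(\lambda)\rangle=G(\lambda)-F(\widetilde z(\lambda))$ and $F\le mKc\sqrt d$.

(ii) For $\lambda=-\eta q+u$, part (i) gives
\[
-\eta\langle q,\nabla G(\lambda)\rangle=\langle\lambda-u,\nabla G(\lambda)\rangle\ge\varepsilon(\rho-1)-H-B=B^2.
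\]
So $\langle q,\nabla G(\lambda)\rangle\le-B^2$, and it remains to expand the square.

(iii) For $\lambda<0$, monotonicity implies that nothing is produced and that each sales division takes its maximal amount. For $\lambda>K$, Assumption 3 implies that nothing is sold and that production is maximal. $\square$
\end{proof}

The gap $G(\lambda)-\inf G$ in (\ref{eq:upper}) works in favor of the manager, but it is not observed. The next lemma shows that one reaction gives an unbiased estimate of a sufficient part of it. Let $s$ and $v$ be independent and uniformly distributed on $[0,1]$ and on the signed basis vectors $\{\pm e_1,\dots,\pm e_d\}$, respectively. Put
\begin{equation}\label{eq:gamma}
\gamma(\mu)=2\,\mathsf E\langle-\nabla G(\mu+sv),v\rangle_+.
\end{equation}

\begin{lemma}\label{lem:2}
For all $\mu\in\mathbb R^d$,
\[
\frac{\|\nabla G(\mu)\|^2}{2d\kappa}\le\gamma(\mu)\le\min\{B,\ G(\mu)-\inf G\}.
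\]
\end{lemma}
\begin{proof}
Choose $u_k\in\{e_k,-e_k\}$ with $\langle\nabla G(\mu),u_k\rangle=-|\partial_kG(\mu)|$, and put $\phi_k(s)=G(\mu+su_k)$. By convexity, the direction $-u_k$ contributes nothing to (\ref{eq:gamma}). Therefore
\[
\gamma(\mu)=\frac1d\sum_{k=1}^d\int_0^1(-\phi_k'(s))_+\,ds.
\]
The $k$-th integral is at most $B$, and it equals $\phi_k(0)-\min_{[0,1]}\phi_k\le G(\mu)-\inf G$. On the other hand, $-\phi_k'(s)\ge|\partial_kG(\mu)|-\kappa s$ and $|\partial_kG(\mu)|\le B\le\kappa$. So this integral is at least $|\partial_kG(\mu)|^2/(2\kappa)$. $\square$
\end{proof}

\section{Dynamic problem}\label{sec:3}
Now let the functions $f_{t,i}$, $g_{t,i}$ depend on the period $t=1,2,\dots$ and satisfy Assumptions 1--3 with the same deterministic constants. The objects of Section \ref{sec:2} acquire the index $t$. In period $t$ the manager announces $\lambda_t\in\mathbb R^d$ and then observes $\Delta_t=\nabla G_t(\lambda_t)$. Put $R_0=0$, $Q_0=0$ and
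\[
r_t=F_t(z_t^*)-F_t(\widetilde z_t(\lambda_t)),\qquad R_T=\sum_{t=1}^Tr_t,\qquad Q_T=\sum_{t=1}^T\Delta_t.
\]
Negative components of $Q_T$ represent backlogs or withdrawals from an initial stock. For $d=1$ the storage capacity used in the long run is
\[
W=\limsup_{T\to\infty}Q_T-\liminf_{T\to\infty}Q_T,
\]
with $W=\infty$ if $Q_T$ is unbounded.

Suppose first that $\kappa$ is known, and take $\lambda_t=-Q_{t-1}/\kappa$. Combining (\ref{eq:upper}), the standard inequality $G_t(\lambda_t)-\inf G_t\ge\|\Delta_t\|^2/(2\kappa)$ and the identity
\begin{equation}\label{eq:drift}
-2\langle Q_{t-1},\Delta_t\rangle=\|\Delta_t\|^2+\|Q_{t-1}\|^2-\|Q_t\|^2,
\end{equation}
we get $R_T\le0$. This is essentially the argument of \cite{YN}. Moreover, $\|Q_T\|\le\kappa\rho+B$ by Lemma \ref{lem:1}(ii).

We turn to the parameter-free algorithm. Fix a non-decreasing unbounded function $\psi$ with $1\le\psi(j)\le j$, for example $\psi(j)=1+\ln j$. Any such function works for all problems. Let $(U_t,s_t,v_t)$ be i.i.d. triples with independent components, where $U_t$, $s_t$ are uniform on $[0,1]$ and $v_t$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$.

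Time is divided into consecutive epochs $E_1,E_2,\dots$, with step sizes $\eta_1=1,\eta_2,\dots$. In a period $t\in E_j$ the manager announces
\begin{equation}\label{eq:alg1}
\lambda_t=\mu_t+I_ts_tv_t,\qquad \mu_t=-\eta_jQ_{t-1},\qquad I_t=A_t\mathbf 1\{U_t\le j^{-5}\}.
\end{equation}
A period with $I_t=1$ is a \emph{probe}, and the other periods are \emph{regular}. Here $A_t=1$ if fewer than $j^3$ probes precede $t$ in $E_j$, and $A_t=0$ otherwise. The epoch $E_j$ ends with the first period at which the sum of $\|\Delta_t\|^2$ over this epoch is at least $j^6$. This may never happen. If it does, the next step size is
\begin{equation}\label{eq:alg2}
\eta_{j+1}=\Pi_{[1/\psi(j+1),\,1]}\bigl(\widehat h_j-4\alpha_j\bigr),\qquad
\widehat h_j=\frac4j\sum_{t\in E_j}I_t\langle-\Delta_t,v_t\rangle_+,\qquad \alpha_j=j^{-1/3}.
\end{equation}

The functions may be random, but they must not anticipate the manager's draws. Formally, there is a filtration $(\mathscr F_t)_{t\ge0}$ such that the functions of period $t$ are $\mathscr F_{t-1}$-measurable, while $(U_t,s_t,v_t)$ is $\mathscr F_t$-measurable and independent of $\mathscr F_{t-1}$. This allows the functions to react to past prices. It also covers any sequence independent of the draws, since such a sequence can be included in $\mathscr F_0$.

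We call the data \emph{stationary} if the tuples $(f_{t,1},\dots,f_{t,m},g_{t,1},\dots,g_{t,n})$ form a strictly stationary sequence of random continuous functions. No mixing or ergodicity is required. The i.i.d. model of \cite[Theorem 4]{RO} is a special case.

\begin{theorem}\label{th:1}
Let the prices be generated by (\ref{eq:alg1}), (\ref{eq:alg2}). There is a constant $C$, depending only on $\psi$, $d$, $m$, $n$ and the constants in Assumptions 1--3, with the following properties.

(a) For arbitrary data,
\[
\mathsf E\sup_{T\ge0}R_T\le C,\qquad \|Q_T\|\le\rho\psi(T)+B\quad\text{for all }T\ge1.
\]

(b) For stationary data, $\mathsf E\limsup_{T\to\infty}\|Q_T\|\le C$. In particular, there is an a.s. finite random variable $\Xi$ such that
\[
\frac1T\sum_{t=1}^T\bigl(F_t(z_t^*)-F_t(\widetilde z_t(\lambda_t))\bigr)\le\frac\Xi T,\qquad
\left\|\frac1T\sum_{t=1}^T\Delta\widetilde z_t(\lambda_t)\right\|\le\frac\Xi T\qquad\text{for all }T\ge1.
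\]

(c) For stationary data and $d=1$, we have $W\le\kappa K+4B$ a.s.
\end{theorem}

\begin{proof}
The constants $C_1,C_2,C_3$ below depend on the same quantities as $C$.

(1) \emph{The inventory bound.} We show by induction on $t$ that
\begin{equation}\label{eq:inv}
\|Q_t\|\le\rho\psi(j)+B\le\rho j+B,\qquad t\in E_j.
\end{equation}
This is clear if $\|Q_{t-1}\|<\rho\psi(j)$. Otherwise $\eta_j\|Q_{t-1}\|\ge\rho$, and Lemma \ref{lem:1}(ii) gives $\|Q_t\|\le\|Q_{t-1}\|$. Since $j\le t$, the second assertion of (a) follows.

(2) \emph{The regret in one epoch.} Let $\gamma_t$ be the quantity (\ref{eq:gamma}) for $G_t$ at the point $\mu_t$. We claim that
\begin{equation}\label{eq:period}
r_t\le\langle\mu_t,\Delta_t\rangle-\gamma_t+2BI_t,\qquad \|\Delta_t\|^2\le2d\kappa\gamma_t+B^2I_t.
\end{equation}
In a regular period this follows from (\ref{eq:upper}) and Lemma \ref{lem:2}. In a probe we use $r_t\le\langle\lambda_t,\Delta_t\rangle\le\langle\mu_t,\Delta_t\rangle+B$ and $0\le\gamma_t\le B$.

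The epoch $E_j$ contains at most $j^3$ probes. If it is finite, summing the second inequality in (\ref{eq:period}) gives
\begin{equation}\label{eq:h}
h_j:=\frac2{j^6}\sum_{t\in E_j}\gamma_t\ge\frac{1-B^2j^{-3}}{d\kappa}.
\end{equation}
Let $E$ be a finite initial segment of $E_j$. Then $\sum_{t\in E}\|\Delta_t\|^2\le j^6+B^2$. By (\ref{eq:drift}), (\ref{eq:inv}), (\ref{eq:period}) and $\eta_j\le1$,
\begin{align}
\sum_{t\in E}r_t&\le\frac{\eta_j}2\bigl(j^6+B^2+(\rho j+B)^2\bigr)-\sum_{t\in E}\gamma_t+2Bj^3\nonumber\\
&\le\frac{\eta_j}2j^6-\sum_{t\in E}\gamma_t+C_1j^3.\label{eq:epoch}
\end{align}

(3) \emph{The accuracy of $\widehat h_j$.} Fix $j$ and put
\[
V_t=\mathbf 1\{t\in E_j\}\frac{I_t\langle-\Delta_t,v_t\rangle_+}{B}\in[0,1].
\]
The event $\{t\in E_j\}$, as well as $A_t$, $\mu_t$ and $G_t$, is $\mathscr F_{t-1}$-measurable. Hence
\[
\overline V_t:=\mathsf E(V_t\mid\mathscr F_{t-1})=\mathbf 1\{t\in E_j\}\frac{A_t\gamma_t}{2Bj^5}.
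\]
If $E_j$ is finite, then
\[
\frac{4B}j\sum_tV_t=\widehat h_j,\qquad \frac{4B}j\sum_t\overline V_t=h_j':=\frac2{j^6}\sum_{t\in E_j}A_t\gamma_t\le h_j.
\]
For $|\theta|\le1$ we have $e^{\theta V_t}\le1+(\theta+\theta^2)V_t$. Consequently
\[
\exp\left(\theta\sum_{t\le T}(V_t-\overline V_t)-\theta^2\sum_{t\le T}\overline V_t\right),\qquad T\ge0,
\]
is a positive supermartingale starting at $1$. The probability that it ever exceeds $e^x$ is at most $e^{-x}$. Take $\theta=\pm\alpha_j$ and $x=j\alpha_j^2/(4B)$. We conclude that the probability that $E_j$ is finite and violates
\begin{equation}\label{eq:good}
|\widehat h_j-h_j'|\le\alpha_j(1+h_j')
\end{equation}
is at most $2\exp(-j^{1/3}/(4B))$.

Choose a deterministic $j_0\ge1$ such that
\begin{equation}\label{eq:j0}
\frac1{\psi(j+1)}\le\frac{1-B^2j^{-3}}{d\kappa}-\alpha_j,\qquad j>j_0.
\end{equation}
Let $N$ be the supremum of $j_0$ and the indices of all finite epochs violating (\ref{eq:good}). Then
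\begin{equation}\label{eq:N}
\mathsf EN^7\le j_0^7+2\sum_{j\ge1}j^7\exp\bigl(-j^{1/3}/(4B)\bigr)<\infty.
\end{equation}

(4) \emph{The regret bound.} For every finite epoch $E_j$ with $j>N$,
\begin{equation}\label{eq:paid}
\eta_{j+1}\le h_j-\alpha_j.
\end{equation}
If $h_j\ge2$, this follows from $\eta_{j+1}\le1$. If $h_j<2$, then (\ref{eq:good}) gives $\widehat h_j-4\alpha_j\le h_j-\alpha_j$, and (\ref{eq:h}), (\ref{eq:j0}) give $1/\psi(j+1)\le h_j-\alpha_j$. For $j\le N$ we use the trivial bound $\eta_{j+1}-h_j\le2-\alpha_j$.

Let $T\in E_J$. Since $\eta_j\le1$, we have $\sum_{j\le J}\eta_jj^6\le\sum_{j<J}\eta_{j+1}j^6+J^6$. Sum (\ref{eq:epoch}) over the epochs, dropping the terms $-\gamma_t$ of the last one:
\begin{align*}
R_T&\le\frac12\sum_{j<J}(\eta_{j+1}-h_j)j^6+\frac{J^6}2+C_1J^4\\
&\le N^7-\frac12\sum_{j<J}j^{17/3}+\frac{J^6}2+C_1J^4.
\end{align*}
The last sum is of order $J^{20/3}$. Therefore
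\begin{equation}\label{eq:regret}
R_T\le N^7+C_2-J^6,\qquad T\in E_J.
\end{equation}
Together with (\ref{eq:N}) this proves (a).

(5) \emph{Stationary data with a common equilibrium price.} For integers $t,w\ge1$ put
\[
\varphi_{t,w}=\inf_{\lambda\in\mathbb R^d}\ \max_{t\le i<t+w}\|\nabla G_i(\lambda)\|^2.
\]
For fixed $w$ this is a bounded stationary sequence. By Birkhoff's theorem, $T^{-1}\sum_{t\le T}\varphi_{t,w}\to\Phi_w$ a.s., where $\Phi_w$ is the conditional expectation of $\varphi_{1,w}$ given the invariant $\sigma$-algebra. Let $\Omega_0=\{\Phi_w=0\text{ for all }w\}$.

Since $\mathsf E(\varphi_{1,w}\mathbf 1\{\Phi_w=0\})=0$, almost surely on $\Omega_0$ we have $\varphi_{1,w}=0$ for all $w$. Choose $\lambda^{(w)}$ with $\|\nabla G_t(\lambda^{(w)})\|\le\varepsilon/(2w)$ for $t\le w$. Lemma \ref{lem:1}(i) gives $\|\lambda^{(w)}\|\le2H/\varepsilon$. A limit point $\lambda^*$ satisfies $\nabla G_t(\lambda^*)=0$ for all $t$, and $\|\lambda^*\|\le H/\varepsilon\le\rho$ by the same lemma. For $T\in E_J$, the inequalities (\ref{eq:lower}), (\ref{eq:inv}), (\ref{eq:regret}) imply
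\[
-\rho(\rho J+B)\le\langle\lambda^*,Q_T\rangle\le R_T\le N^7+C_2-J^6.
\]
It follows that $J\le C_3N^2$. So there are finitely many epochs, and
\begin{equation}\label{eq:case1}
\sup_T\|Q_T\|\le\rho C_3N^2+B\quad\text{a.s. on }\Omega_0.
\end{equation}

(6) \emph{The remaining stationary case.} Outside $\Omega_0$ choose $w$ with $\Phi_w>0$. Call a window $\{t,\dots,t+w-1\}$ \emph{clean} if it lies in one epoch and contains no probes. Within a clean window $\|\lambda_{i+1}-\lambda_i\|\le\|\Delta_i\|$. So for each of its elements $i$,
\[
\|\nabla G_i(\lambda_t)\|\le\|\Delta_i\|+\kappa\|\lambda_i-\lambda_t\|\le\kappa\sum_{l=t}^{t+w-1}\|\Delta_l\|.
\]
Thus $\varphi_{t,w}\le\kappa^2w\sum_{l=t}^{t+w-1}\|\Delta_l\|^2$. If $T\in E_J$, at most $w(J^4+J)$ windows inside $\{1,\dots,T\}$ are not clean. This number is $o(T)$, because $(J-1)^6\le B^2T$. Summing over the clean windows, we get
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\Delta_t\|^2\ge\frac{\Phi_w}{\kappa^2w^2}>0.
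\]
Hence all epochs are finite. The last period $T_j$ of $E_j$ satisfies $\sum_{t\le T_j}\|\Delta_t\|^2\le(1+B^2)j^7$, so $T_j\le j^8/2$ for large $j$.

The number of $t\le j^8/2$ with $U_t\le j^{-5}$ has mean and variance at most $j^3/2$. By Chebyshev's inequality it reaches $j^3$ with probability at most $2j^{-3}$. By the Borel--Cantelli lemma, for all large $j$ the limit on the number of probes in $E_j$ is not reached, and so $h_j'=h_j$. Now (\ref{eq:good}) gives
\[
\eta_{j+1}\ge\min\{1,\ (1-\alpha_j)h_j-5\alpha_j\}
\]
for large $j$, and (\ref{eq:h}) yields
\begin{equation}\label{eq:step}
\liminf_{j\to\infty}\eta_j\ge\frac1{d\kappa}\quad\text{a.s. outside }\Omega_0.
\end{equation}

Take $b>d\kappa$. By (\ref{eq:step}) and Lemma \ref{lem:1}(ii), from some period on, $\|Q_{t-1}\|\ge\rho b$ implies $\|Q_t\|^2\le\|Q_{t-1}\|^2-B^2$. So the inventory enters the ball of radius $\rho b$ and afterwards stays in the ball of radius $\rho b+B$. Consequently,
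\[
\limsup_{T\to\infty}\|Q_T\|\le d\kappa\rho+B\quad\text{a.s. outside }\Omega_0.
\]
Together with (\ref{eq:case1}), (\ref{eq:N}) and (a), this proves (b) with $\Xi=\sup_T\max\{R_T,\|Q_T\|\}$.

(7) \emph{One commodity.} On $\Omega_0$ there are finitely many epochs and probes, and $\sum_t\Delta_t^2<\infty$. For large $t$ we have $\lambda_{t+1}=\lambda_t-\eta\Delta_t$ with a fixed $\eta\in(0,1]$. Convexity gives $(\lambda_t-\lambda^*)\Delta_t\ge0$, so
\[
(\lambda_{t+1}-\lambda^*)^2\le(\lambda_t-\lambda^*)^2+\Delta_t^2.
\]
Hence $|\lambda_t-\lambda^*|$ converges. Since $\lambda_{t+1}-\lambda_t\to0$, the sequence $\lambda_t=-\eta Q_{t-1}$ converges too, and $W=0$.

For the other case, note that the gaps between successive probes tend to infinity a.s. Indeed, fix $w$. The time of the $i$-th probe of $E_j$ is a stopping time. The probability that it is finite and that another probe follows within $w$ periods is at most $wj^{-5}$. These bounds are summable over $i\le j^3$, $j\ge1$, and the Borel--Cantelli lemma applies.

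Outside $\Omega_0$ take $b>\kappa$, and let $D_t$ be the distance from $Q_t$ to $[-Kb-B,B]$. By (\ref{eq:step}) and Lemma \ref{lem:1}(iii), in all sufficiently late regular periods
\[
Q_{t-1}>0\ \Longrightarrow\ -B\le\Delta_t\le-\varepsilon,\qquad
Q_{t-1}<-Kb\ \Longrightarrow\ \varepsilon\le\Delta_t\le B.
\]
In these periods $D_t\le(D_{t-1}-\varepsilon)_+$, while a probe increases the distance by at most $B$. The sequence $D_t$ is bounded and the gaps grow, so the distance is zero just before every sufficiently late probe. Thus $D_t\le B$ eventually, and $W\le Kb+4B$. Letting $b\downarrow\kappa$, we obtain (c). $\square$
\end{proof}

Randomization is used only for (b) and (c). If there are no probes and $\eta_j=1/\psi(j)$, then (\ref{eq:paid}) holds for all finite epochs with $j>j_0$. So this deterministic rule satisfies (\ref{eq:inv}) and $R_T\le j_0^7+C_2$ on every sequence.

\section{Lower bounds}\label{sec:4}
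In this section a \emph{rule} chooses $\lambda_t$ as a measurable function of the past reactions of all divisions and of a random seed independent of the data. We take $d=m=n=1$ and $X_1=Y_1=[0,2]$, so that $B=2$. For $\beta>0$ and $p\ge2/\beta$, the \emph{market} $(p,\beta)$ is the pair
\[
f(x)=\left(p+\frac2\beta\right)x-\frac{x^2}\beta,\qquad g(y)=\left(p-\frac2\beta\right)y+\frac{y^2}\beta.
\]
It satisfies Assumptions 1--3 with $\sigma'=\sigma''=2/\beta$ and Lipschitz constant $p+2/\beta$. Its optimal balanced plan is $(1,1)$. The reactions to $\lambda$ are $1-\Delta/2$ and $1+\Delta/2$, where
\begin{equation}\label{eq:market}
\Delta=\Pi_{[-2,2]}\bigl(\beta(\lambda-p)\bigr),\qquad F(z^*)-F(\widetilde z(\lambda))=p\Delta+\frac{\Delta^2}{2\beta}.
\end{equation}
For a symmetric random sign $\xi$ and any real $u$,
\begin{equation}\label{eq:noise}
\mathsf E\bigl(\Pi_{[-2,2]}(u+\xi)\bigr)^2\ge1.
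\end{equation}
Indeed, the left-hand side equals $1+u^2$ if $|u|\le1$, and is at least $2$ otherwise. We will also use the strong law of large numbers for martingales: the averages of uniformly bounded martingale differences tend to zero a.s.

\begin{example}\label{ex:1}
Consider the i.i.d. markets $(4-\xi_t,1)$ with symmetric signs $\xi_t$. By (\ref{eq:noise}), every rule satisfies $\liminf T^{-1}\sum_{t\le T}\Delta_t^2\ge1$ a.s. So $Q_T$ does not converge, and the average imbalance is not $o(T^{-1})$.

SOLO FTRL sets $\lambda_{T+1}=-Q_T/(\sum_{t\le T}\Delta_t^2)^{1/2}$. If $Q_T=o(\sqrt T)$, then $\lambda_t\to0$ and hence $\Delta_t=-2$ for large $t$, a contradiction. Thus $\limsup|Q_T|/\sqrt T>0$ a.s., and no sharper analysis of that algorithm can give Theorem \ref{th:1}(b).

This example also shows why the regret is bounded only from above. By (\ref{eq:market}), $r_t\le\lambda_t\Delta_t-\Delta_t^2/2$. For SOLO FTRL, \cite[Theorem 1]{OP} with the comparator $0$ gives $\sum_{t\le T}\lambda_t\Delta_t\le6.25B\sqrt T$. Hence $\limsup R_T/T\le-1/2$ a.s. The regret assertions of \cite[Theorem 4]{RO} should therefore be read as upper bounds, which is what their proof provides.
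\end{example}

In the next two constructions the equilibrium price falls whenever a shock raises the inventory, as in models of adverse selection in market making \cite{GM}. Let $(\mathscr G_l)$ be a filtration, and let $\xi_l$ be a $\mathscr G_l$-measurable symmetric sign independent of $\mathscr G_{l-1}$. For an integer $M\ge1$ and a $\mathscr G_0$-measurable $a_0\in\{0,\dots,M\}$ put
\begin{equation}\label{eq:walk}
a_l=\Pi_{[0,M]}(a_{l-1}-\xi_l).
\end{equation}
This Markov chain is irreducible and has a symmetric transition matrix. So the uniform distribution is stationary, and each state is visited with limiting frequency $1/(M+1)$ a.s.

\begin{lemma}\label{lem:3}
Almost surely, $L^{-1}\sum_{l\le L}(a_{l-1}-a_l)\xi_l\to M/(M+1)$. If each $q_l$ is $\mathscr G_{l-1}$-measurable, then a.s. on $\{\sup_l|q_l|<\infty\}$,
\[
\liminf_{L\to\infty}\frac1L\sum_{l=1}^L(a_{l-1}-a_l)q_l\ge-\frac{\limsup q_l-\liminf q_l}{2(M+1)}.
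\]
\end{lemma}
\begin{proof}
Given $\mathscr G_{l-1}$, the mean of $(a_{l-1}-a_l)\xi_l$ is $1/2$ if $a_{l-1}\in\{0,M\}$, and $1$ otherwise. The conditional mean of $(a_{l-1}-a_l)q_l$ is
\[
\frac{q_l}2\bigl(\mathbf 1\{a_{l-1}=M\}-\mathbf 1\{a_{l-1}=0\}\bigr).
\]
For uniformly bounded $q_l$, both claims follow from the strong law and the limiting frequencies. In general, apply this to $q_l\mathbf 1\{|q_l|\le k\}$ for every integer $k$. $\square$
\end{proof}

\begin{theorem}\label{th:2}
Let $\kappa\ge2$ and $\kappa K\ge5$. There are stationary Markov data with the constants $\kappa$, $K$ and $B=2$ such that for every rule, almost surely,
\[
W>\kappa K-6\qquad\text{or}\qquad\liminf_{T\to\infty}R_T/T>0.
\]
This holds even if the rule knows the law of the data and all past functions.
\end{theorem}
\begin{proof}
Take $M=\lfloor\kappa K\rfloor-4$ and a uniformly distributed $a_0$. In period $t$ use the market $((a_t+2)/\kappa,\kappa)$. Its Lipschitz constant is at most $(M+4)/\kappa\le K$. Let $\mathscr G_t$ be generated by the seed and $a_0,\xi_1,\dots,\xi_t$. Then $\lambda_t$ and $Q_{t-1}$ are $\mathscr G_{t-1}$-measurable. By (\ref{eq:market}) and summation by parts,
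\[
\kappa R_T=(a_T+2)Q_T+\sum_{t=1}^T(a_{t-1}-a_t)Q_{t-1}+\frac12\sum_{t=1}^T\Delta_t^2.
\]
If $0<a_{t-1}<M$, then $\Delta_t=\Pi_{[-2,2]}(\kappa\lambda_t-a_{t-1}-2+\xi_t)$. So (\ref{eq:noise}) and the strong law give $\liminf T^{-1}\sum_{t\le T}\Delta_t^2\ge(M-1)/(M+1)$. On $\{W<\infty\}$, Lemma \ref{lem:3} yields
\[
\liminf_{T\to\infty}\frac{\kappa R_T}T\ge\frac{M-1-W}{2(M+1)}.
\]
It remains to note that $M-1>\kappa K-6$. $\square$
\end{proof}

On these data our algorithm has regret bounded from above and $W\le\kappa K+8$, without knowing $\kappa$ or $K$. For arbitrary data, however, not knowing the constants has a cost: $\psi$ in Theorem \ref{th:1}(a) cannot be replaced by a constant, even one depending on the sequence.

\begin{theorem}\label{th:3}
For every rule there is a deterministic sequence of markets, satisfying Assumptions 1--3 with constants independent of $t$, such that
\[
\mathsf P\left(\sup_TR_T=\infty\ \text{ or }\ \sup_T|Q_T|=\infty\right)>0.
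\]
\end{theorem}
\begin{proof}
Suppose that for some rule both suprema are a.s. finite on every such sequence. Call a sequence \emph{mild} if it consists of markets $(p,1)$ with $2\le p\le9$.

(1) Suppose that a mild sequence is equal to $(p,1)$ from some period on. By (\ref{eq:market}), $R_T-pQ_T-\frac12\sum_{t\le T}\Delta_t^2$ is eventually constant. Our hypothesis implies that $\Delta_t\to0$, that is, $\lambda_t\to p$ a.s.

(2) Fix a finite mild sequence of length $t_0$ and an integer $M\ge1$. We claim that it has a finite mild extension on which $\mathsf P(\max_T|Q_T|>M)\ge1/2$.

Put $\delta=1/(4(M+1))$. For a fixed sequence of signs $\xi=(\xi_l)$, define $a_l$ by (\ref{eq:walk}) with $a_0=0$, and let $p_l=5+a_l/M$. Continue the given sequence by the markets
\[
(p_{l-1},1)\ \text{ for }t_{l-1}<t<t_l,\qquad (p_{l-1}-3\xi_l,1)\ \text{ for }t=t_l,\qquad l\ge1.
\]
The times $t_l>t_{l-1}$ are chosen recursively, as functions of $\xi_1,\dots,\xi_{l-1}$, so that
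\[
\mathsf P(|\lambda_{t_l}-p_{l-1}|>\delta)\le2^{-l-2}.
\]
This is possible by step (1), since $\lambda_{t_l}$ depends only on the seed and the earlier markets. The resulting sequence is mild. The event $\mathscr A$ that $|\lambda_{t_l}-p_{l-1}|\le\delta$ for all $l$ has probability at least $3/4$.

Define also a \emph{steep} sequence by replacing the market of each period $t_l$, $l\ge1$, with $(p_{l-1}-2\delta\xi_l,2/\delta)$. It satisfies Assumptions 1--3 with $\sigma'=\sigma''=\delta$ and $K=11$. If $|\lambda-p_{l-1}|\le\delta$, both versions of period $t_l$ give $\Delta=2\xi_l$, and hence the same reactions. Run the rule on both sequences with the same seed. By induction, on $\mathscr A$ the two runs have the same prices and inventories.

On $\mathscr A$ the steep run has $r_t\ge p_{l-1}\Delta_t$ for $t_{l-1}<t<t_l$, and $r_{t_l}=p_{l-1}\Delta_{t_l}-3\delta$. Therefore, on $\mathscr A'=\mathscr A\cap\{\sup_T|Q_T|\le M\}$, its regret satisfies
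\begin{align*}
R_{t_L}&\ge R_{t_0}+\sum_{l=1}^Lp_{l-1}(Q_{t_l}-Q_{t_{l-1}})-3\delta L\\
&=\frac1M\sum_{l=1}^L(a_{l-1}-a_l)(q_l+2\xi_l)-3\delta L+O(1),
\end{align*}
where $q_l$ is the inventory of the mild run just before period $t_l$.

Now let the signs be i.i.d., symmetric and independent of the seed. Let $\mathscr G_l$ be generated by the seed and $\xi_1,\dots,\xi_l$. Then $q_l$ is $\mathscr G_{l-1}$-measurable. By Lemma \ref{lem:3}, a.s. on $\mathscr A'$,
\[
\liminf_{L\to\infty}\frac{R_{t_L}}L\ge\frac1M\left(\frac{2M}{M+1}-\frac M{M+1}\right)-3\delta=\delta>0.
\]
But for each fixed $\xi$, the regret of the steep run is a.s. bounded from above by hypothesis. Fubini's theorem gives $\mathsf P(\mathscr A')=0$. So for some fixed $\xi$ the mild run has $\mathsf P(\sup_T|Q_T|>M)\ge3/4$. A sufficiently long initial segment of this mild sequence proves the claim.

(3) Apply step (2) successively for $M=1,2,\dots$. We obtain one infinite mild sequence on which $\mathsf P(\sup_T|Q_T|>M)\ge1/2$ for all $M$. Its inventory is unbounded with probability at least $1/2$, contrary to the hypothesis. $\square$
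\end{proof}

\section{Conclusion}
In the model of \cite{RO}, a manager who sees only the total excess supply can keep both the cumulative regret and the inventory bounded. This improves the order of the average estimates from $T^{-1/4}$ to $T^{-1}$, and extends them from i.i.d. to stationary data (Theorem \ref{th:1}). For one commodity, the leading term of the storage bound is optimal, and stationarity cannot be dropped (Theorems \ref{th:2}, \ref{th:3}).

Several questions remain open.
\begin{itemize}
\item The transition phase. The long-run inventory bounds are uniform over stationary laws, but the time at which they take effect, and the distribution of $\Xi$, depend on the law. The exponents in (\ref{eq:alg1}), (\ref{eq:alg2}) were chosen to simplify the proof. The constant $C$ is large, especially for slowly increasing $\psi$, and we have not tested the algorithm numerically.
\item Several commodities. Probing one coordinate at a time loses a factor $d$ in (\ref{eq:step}), compared with the rule that knows $\kappa$. We do not know whether this loss is necessary.
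\item Strategic divisions. We assumed that each division maximizes its current profit. A division that recognizes a probe could react differently in order to influence future step sizes.
\end{itemize}

\end{document}
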